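# Rumor Source Detection in Finite Graphs of Bounded Degree: Sharp Limits of Boundary Effects, and Expanders That Hide the Source

Claude

*Autonomous unpublished manuscript*

**Abstract—On an infinite regular tree of degree at least three, a rumor source can be found with constant probability. In a finite graph, boundary effects can lower this probability to $1/n$, the value of a blind guess among the $n$ infected vertices. We determine how strong these effects can be on connected graphs of bounded degree, for susceptible-infectious spreading with equal exponential rates observed through a snapshot. Let the graph have $N$ vertices, diameter $D$ and edge expansion $h$. A linear-time message-passing algorithm shortens the list of suspects by a factor of order at least $\exp(c\max\{\log^2N/D,\ \sqrt h\log N\})$. This holds with any prescribed confidence, for every source, and for most $n$ on a logarithmic scale. For a uniformly random source, both exponents are optimal up to constant factors over all estimators and all $n$. The first is optimal for $D$ of any order between $\log N$ and $\log^2N$, and the second for every small constant $h$. In particular, $\log^2N$ is the least order of diameter at which a network can force lists of size proportional to $n$ throughout the spreading. Moreover, for every $\varepsilon>0$ there are expanders of maximum degree four, with expansion depending on $\varepsilon$, on which maximum likelihood succeeds with probability at most $N^{\varepsilon}/n$ for every $n$.**

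## I. Introduction

A rumor starts at one vertex of a network and passes along edges after random delays. An observer later sees which vertices have heard it and tries to name the source. Shah and Zaman [1], [2] showed that rumor centrality succeeds with constant probability on infinite regular trees of degree at least three, and on several classes of random trees. Khim and Loh [3], following [4], obtained confidence sets of bounded size on regular trees. General expanding graphs are named as a direction for research in [1], and more general graphs in [3]. For arbitrary networks, Dawkins, Li and Xu [5] construct confidence sets with valid coverage, but coverage alone does not make such a set small.

Yu, Tan and Fu [6], [7] pointed out that finiteness changes the problem. An end vertex receives the rumor without passing it on, and a single such vertex can move the maximum likelihood (ML) estimate. They locate the estimate when there is one end vertex, and give a message-passing heuristic that outputs a list of suspects when there are many. They also observe that the detection probability reaches its minimum $1/n$ once the whole graph is infected.

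This raises two questions. How close to blind guessing can boundary effects hold the observer *during the whole spreading*? What can an algorithm guarantee on *every* finite graph? One might also hope that the difficulty disappears on expanders, where every set of at most half the vertices has proportionally many outgoing edges.

We answer both questions for bounded degree, up to constants in the exponent, and show that expanders can hide the source almost perfectly. To our knowledge, neither such a universal guarantee nor such expanders were known. Fanti et al. [8] achieve detection probability close to $1/n$ by redesigning the spreading protocol, and Rácz and Richey [9] prove a trade-off for those protocols. Here the spreading is the standard one, and the graph alone hides the source.

### A. Our Contributions

- We analyze a linear-time message-passing algorithm on all finite connected graphs of bounded degree. Its guarantee depends only on size, degree, diameter and expansion (Theorem 1). When $D=O(\log N)$, it shortens the list by a power of $N$ for most $n$ on a logarithmic scale.
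- We construct graphs of maximum degree three on which no estimator improves the exponent $\log^2N/D$ by more than a constant factor (Theorem 2).
- We construct expanders of maximum degree four on which no estimator improves the exponent $\sqrt h\log N$ by more than a constant factor. With a smaller constant expansion, the detection probability is at most $N^\varepsilon/n$, even given the observation times and $N$ independent rumors from the same source (Theorem 3).

**TABLE I. Table of Notation**

| Notation | Remark |
|---|---|
| $N,\ \Delta,\ D,\ h$ | Order, degree bound, diameter and edge expansion of $G$ |
| $v^\star$ | The source |
| $T(x,y)$ | Passage time between $x$ and $y$ |
| $I_t$ | Set infected by time $t$ |
| $G_n,\ \tau_n$ | First $n$ infected vertices; time of the $n$th infection |
| $p_n(q)$ | Best success probability of a list of $q$ suspects |
| $\Lambda(G)$ | Largest logarithmic gain over blind guessing |

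## II. Preliminaries of Source Detection in Finite Graphs

Let $G=(V,E)$ be a finite connected simple graph with $N\ge2$ vertices. Its edge expansion $h$ is the minimum of $|\partial A|/|A|$ over $0<|A|\le N/2$, where $\partial A$ is the set of edges leaving $A$.

We use the susceptible-infectious model of [1], [6]. Edges carry independent exponential weights $\omega(e)$ of mean one. The passage time $T(x,y)$ is the least weight of a path from $x$ to $y$, and a minimizing path is a *geodesic*. The infected set is $I_t=\{y:T(v^\star,y)\le t\}$, and $G_n=I_{\tau_n}$. We write $P_v$ for the law with source $v$. The observer knows $G$ and the labeled set $G_n$.

**Definition II.1.** For a uniformly random source, $p_n(q)$ is the largest probability, over all estimators, that a list of at most $q$ vertices computed from $G_n$ contains $v^\star$.

Thus $p_n(1)$ is the detection probability of the ML estimator. Blind guessing gives $p_n(q)\ge q/n$ for $q\le n$.

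**Definition II.2.** The *gain* of $G$ is
$$\Lambda(G)=\max\{\log(n/q):\ 1\le q\le n\le N,\ p_n(q)\ge1/2\}.$$

Bounded gain means that a constant fraction of the infected vertices remain suspects at every stage.

The letters $c,C$ denote positive constants that may change from line to line. A sum $\xi_j$ of $j$ independent edge weights satisfies
$$P(\xi_j\ge x)\le2^je^{-x/2},\qquad P(\xi_j\le x)\le x^j/j!\le(ex/j)^j.\tag{1}$$

## III. General Finite Graphs

### A. A Message-Passing Algorithm

**Definition III.1.** The *depth* of $w\in G_n$ is its graph distance to $V\setminus G_n$, taken to be infinite if $n=N$. The *rank* $R_n$ is the number of infected vertices at least as deep as $v^\star$.

The idea that nearby healthy vertices exonerate a suspect appears in the heuristics [10], [11]. Algorithm 1 is a very simple form of it.

> **Algorithm 1** Listing suspects by depth
>
> **Input:** $G_n$, its outgoing edges, and $q$.
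>
> **Step 1:** Every infected vertex with a healthy neighbor takes depth $1$.
>
> **Step 2:** In synchronous rounds, a vertex that has just taken depth $j$ sends $j+1$ to its infected neighbors. A vertex without a depth adopts the first value it receives.
>
> **Output:** $q$ vertices of largest depth.

The algorithm takes $O(\Delta n)$ time, and its output contains $v^\star$ whenever $R_n\le q$.

### B. A Guarantee for Every Graph

No gain over guessing is possible at $n=N$, so a universal guarantee must allow exceptional values of $n$. We measure these with the weights $1/n$, whose total exceeds $\log N$.

**Theorem 1.** *For every $\Delta$ there is $C$ such that, for every finite connected graph of maximum degree at most $\Delta$, every source $v$ and every $\ell\ge1$,*
$$\sum_{n=1}^N\frac1n\,P_v\big(R_n>e^{-\ell}n\big)\le C\min\Big\{\sqrt{\ell D},\ \frac{\ell}{\sqrt h}\Big\}.$$

The proof is in Appendix A. Its main point is that a set of $m$ vertices needs time of order at least $\log m$ to pass from half infected to fully infected. Deep vertices lie in fully infected regions, so their number lags behind $n$. If the rumor grows quickly, this lag is a large factor. The degree bound is needed, since $p_n(q)=q/n$ on the complete graph.

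**Corollary 1.** *Given $\Delta$ and $\eta\in(0,1/2]$, there is $c>0$ with the following property for the graphs of Theorem 1. Put*
$$\ell=c\max\{\log^2N/D,\ \sqrt h\log N\}.$$
*For every source $v$, we have $P_v(R_n\le e^{1-\ell}n)\ge1-\eta$, except for values of $n$ of total weight at most $\eta\log N$. Moreover, $\Lambda(G)\ge\ell-1$.*

*Proof.* Both claims are trivial if $\ell<1$. Otherwise, for small $c$, the bound in Theorem 1 is at most $\eta^2\log N$, and Markov's inequality gives the first claim. Averaging over $v$ before applying Markov's inequality gives the second. □

## IV. Graphs with Many End Vertices

### A. Impact of a Fully Infected Block

Use the same edge weights for all sources, and write $G_n^v$ for the snapshot from $v$.

**Lemma 1.** *Let $u\in F\subseteq V$, and suppose that every path from $F$ to $V\setminus F$ passes through $u$. If $F\subseteq G_n^u$, then $G_n^v=G_n^u$ for all $v\in F$.*

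*Proof.* Let $s$ be the time of the $n$th infection from $u$. For $y\notin F$ we have $T(v,y)=T(v,u)+T(u,y)$. For $y\in F$ we have $T(v,y)\le T(v,u)+s$. Hence the set infected from $v$ at time $T(v,u)+s$ is $G_n^u$. □

To hide the source at all stages, we use nested blocks, each of which fills before the rumor spreads far outside it. This calls for links with a long but accurately timed delay.

### B. Accurately Timed Links

Let $Q_0$ be a path with two edges, whose ends are its *terminals*. To form $Q_j$, join two copies of $Q_{j-1}$ in parallel and attach a pendant edge at each common terminal. The two new ends are the terminals of $Q_j$.

This graph has maximum degree at most three and fewer than $2^{j+2}$ edges. It is the union of its $2^j$ terminal-to-terminal paths, each with $2j+2$ edges. Let $X_j$ be the passage time between its terminals, and let $\nu_j$ be the median of $X_j$.

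**Lemma 2.** *The sequence $\nu_j$ is nondecreasing, and $(j+1)/3\le\nu_j\le4(j+1)$. There are absolute constants $\theta\in(0,1/2]$ and $C$ such that $Ee^{\theta|X_j-\nu_j|}\le C$ for all $j$.*

This is a known type of estimate for the minimum of a branching random walk. The proof in Appendix B follows the idea of Dekking and Host [12]; see also [13].

### C. Diameter and Detection

Take a complete binary tree with levels $0,\dots,K$, where the end vertices have level $0$. Call its vertices *nodes*. Given an integer $b\ge1$, replace each edge between levels $i-1$ and $i$ by a *link of level $i$*, in one of two ways:

- **Type A:** a copy of $Q_{\min(b,\lfloor i/4\rfloor)}$.
- **Type B:** a path with $\min(b,i^2)$ edges, so that the result is a tree.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $K,b\ge1$, both graphs have maximum degree at most three, $2^K\le N\le C2^K$ and $D\le CbK$. For all $n$ and $q$,*
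$$p_n(q)\le Cq\,n^{-1+C\epsilon}+Cn^{-1/3},$$
*where $\epsilon=1/b$ for type A and $\epsilon=1/\sqrt b$ for type B. Consequently $\Lambda(G)\le C(1+\epsilon\log N)$.*

The proof is in Appendix C. For type A with $b\le K$, the diameter has order $bK$, so $\Lambda(G)=O(\log^2N/D)$. This matches Corollary 1. The choices $b=K$ for type A and $b=K^2$ for type B give the following.

**Corollary 2.** *Every family of connected graphs with bounded degree and bounded gain has $D=\Omega(\log^2N)$. There is such a family with maximum degree three and $D=O(\log^2N)$. There is also such a family of trees with $D=O(\log^3N)$.*

## V. Expander Graphs

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all integers $J,M\ge C$, there is an infinite family of graphs of maximum degree four with $h\ge c/(MJ^2)$ and*
$$p_n(q)\le N^{C/J}\,\frac qn+N^{-cM/J}\qquad\text{for all }n,q.$$
*The bound remains true if the observer is told $\tau_n$. If the observer sees $(G_n,\tau_n)$ for several independent rumors from the same source, it holds with the second term multiplied by their number.*

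Taking $M$ constant gives part 1) below. Taking $J$ large and $M\ge2J/c$ gives part 2).

**Corollary 3.**

1) *For every sufficiently small $h_*>0$, there are arbitrarily large graphs of maximum degree four with $h\ge h_*$ and $\Lambda(G)\le C\sqrt{h_*}\log N$. This matches Corollary 1.*

2) *For every $\varepsilon>0$, there is an expander family of maximum degree four with $p_n(1)\le N^\varepsilon/n$ for all $n$. The same bound holds with $N$ independent timed snapshots.*

An expander has no large block behind a single vertex, so Lemma 1 is unavailable. We instead build a layered graph in which geodesics climb once and then descend. A symmetry that fixes the upper layers then moves the source without changing the snapshot.

### A. The Underlying Group

We use the following theorem of Kazhdan and Margulis [14, Ch. 3]. Let $S$ be a finite symmetric generating set of a finite-index subgroup of $SL_3(\mathbb Z)$. There is $h_0>0$ such that, in every finite quotient $\Gamma$ of that subgroup,
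$$\#\{(x,s)\in A\times S:\ xs\notin A\}\ge h_0|A|\quad\text{whenever }A\subseteq\Gamma,\ |A|\le|\Gamma|/2.\tag{2}$$

Fix such an $S$ for the kernel of reduction modulo $2$, and put $d=|S|$. Let $r$ be a multiple of $8$ that is sufficiently large in terms of $J$ and $M$. The family is indexed by $r$. Set
$$\kappa=Jr,\qquad K=J\kappa,\qquad a=MK,\qquad L=400MJ^2,$$
so that $rL=400a$.

Let $\Gamma$ be the kernel of $SL_3(\mathbb Z/2^{K/8+1})\to SL_3(\mathbb Z/2)$. It is a quotient of the chosen subgroup and has order $2^K$. Being a $2$-group, it has normal subgroups $\Gamma_0<\dots<\Gamma_K$ with $|\Gamma_i|=2^i$. Put $H_j=\Gamma_{j\kappa}$.

Let $W(\rho)\subseteq\Gamma$ be the set of products of at most $\rho$ generators, so that $|W(\rho)|\le(d+1)^\rho$. Put $r_1=0$ and $r_j=r$ for $j\ge2$. Finally, define
$$a_j=(2J-j)M\kappa\quad(1\le j<J),\qquad A_j=a_1+\dots+a_{j-1}\quad(1\le j\le J).$$
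The lengths $a_j$ lie between $a$ and $2a$ and decrease with $j$.

### B. Hubs and Links

For $1\le j\le J$, the *nodes of layer $j$* are the cosets of $H_j$. Each node $z$ has its own subgraph, called its *hub* and also denoted by $z$.

**Hubs.** A hub $z$ of layer $j$ is a tapered butterfly network with rows $0,\dots,\kappa$. Row $i$ consists of the pairs $(y,w)$, where $y\subseteq z$ is a coset of $\Gamma_{(j-1)\kappa+i}$ and $w\in\{0,1\}^{\lfloor i/2\rfloor}$. Join $(y,w)$ in row $i$ to $(y',w')$ in row $i-1$ when $y'\subset y$ and $w'$ is a prefix of $w$, possibly all of $w$.

The $2^{\kappa/2}$ vertices of row $\kappa$ are the *inlets*. The vertices of row $0$ are the cosets $y\subseteq z$ of $H_{j-1}$. Each such $y$ is the root of a balanced binary tree, also part of the hub, whose leaves are the *ports* of $y$. Ports are labeled by $W(r_{j-1})$ if $j\ge2$, and by $S\times\{+,-\}$ if $j=1$. The same labeled tree is used throughout a layer; for $j=2$ it is a single vertex. We identify $\Gamma$ with the union of the rows $0$ in layer $1$.

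**Short links.** For $x\in\Gamma$ and $s\in S$, join port $(s,+)$ of $x$ to port $(s,-)$ of $xs$ by a new path with $L$ edges.

**Long links.** For each node $y$ of layer $j<J$ and each $g\in W(r_j)$, add a *long link of layer $j$*. It runs from port $g$ of $y$, which lies in the hub $yH_{j+1}$, down to the hub $yg$. It has two parts.

- Its *spine* consists of $\lfloor a_j/\nu_{\kappa/8}\rfloor\le48MJ$ copies of $Q_{\kappa/8}$ in series. The upper terminal is the port, and the lower terminal is an inlet of $yg$.
- From each nonterminal vertex of the spine hangs a *drain*. This is a tree with one stem followed by $r-1$ generations of binary branching, in which every edge is replaced by a path with $L$ edges. Its $2^{r-1}$ leaves are inlets of $yg$.

Spines supply accurate delays, and drains restore the expansion that spines lack.

A hub needs at most $(d+1)^r2^r\cdot48MJ\,2^{\kappa/8+2}\le2^{\kappa/2}$ inlets. We may therefore use a distinct inlet for every attachment. We let its word $w$ depend only on $j$, $g$ and the position of the attachment within the link.

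This defines $G$, which has maximum degree four. Ports and inlets count as hub vertices, and a link *touches* the hubs that it joins. The following properties are immediate, with $C$ independent of $J$ and $M$.

- Each hub has diameter at most $C\kappa$.
- A hub together with all links touching it has at most $2^{C\kappa}$ vertices.
- Every vertex of a link is within distance $Ca$ of each hub that the link touches.

**Lemma 3.** *The graph $G$ has $h\ge c/L$ and $2^K\le N\le2^{K+\kappa}$.*

### C. Moving the Source

Left multiplication of cosets by $\sigma\in\Gamma$, with all other labels unchanged, is an automorphism of $G$. By normality, $\sigma\in H_k$ fixes pointwise all hubs of layers at least $k+1$ and all long links of layers at least $k$.

**Lemma 4.** *There is an absolute integer $C_2\ge6$ with the following property. Let $2\le k\le J-5$, $\sigma\in H_k$, $v\in V$ and $n\ge2^{(k+C_2)\kappa}$. Then the pairs $(G_n,\tau_n)$ under $P_v$ and $P_{\sigma v}$ can be coupled to agree with probability at least $1-2^{-cM\kappa}$.*

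The two snapshots in this coupling are the same labeled set. The proofs of Lemma 3, Lemma 4 and Theorem 3 are in Appendices D, E and F.

## VI. Conclusion

On graphs of bounded degree, fast spreading always reveals something about the source. The gain guaranteed by the diameter has order $\log^2N/D$, and the gain guaranteed by the expansion has order $\sqrt h\log N$. A breadth-first message-passing algorithm attains both. Constant expansion does not imply constant detection probability.

Two questions remain open. For trees, we place the least diameter compatible with bounded gain only between $\log^2N$ and $\log^3N$. We also do not know whether Corollary 3 holds for vertex-transitive expanders.

## Appendix

### A. Proof of Theorem 1

Constants here depend only on $\Delta$, and we may assume $\Delta\ge2$. Write $Z_t=|I_t|$. The graph ball $B(v,r)$ has at most $2\Delta^r$ vertices.

Summing (1) over self-avoiding paths gives $EZ_t\le e^{\Delta t}$. Hence $P(\log Z_{2t}>2\Delta t+x)\le e^{-x}$, and
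$$E(1+\log Z_{2t})^2\le Ct^2\qquad(t\ge1).\tag{3}$$
Put $\alpha=1/(4\log(2\Delta))$, and let $\mathcal A_t$ be the event $B(v,\lfloor\alpha t\rfloor)\subseteq I_t$. By (1),
$$P(\mathcal A_t^c)\le2(2\Delta)^{\alpha t}e^{-t/2}=2e^{-t/4}.\tag{4}$$

Call $n$ *bad* if $R_n>e^{-\ell}n$. Let $\Phi[t,t')$ be the sum of $1/n$ over bad $n$ with $\tau_n\in[t,t')$. We must bound $E\Phi[0,\infty)$. Note that $\Phi[t,t')\le1+\log Z_{t'}$.

*Step 1: The rank in one time window.* Let $t\ge\max(\ell,t_0)$, where $t_0$ is a large constant. Put
$$r=\lfloor\alpha t\rfloor,\quad r'=\lfloor r/2\rfloor,\quad\rho=\lceil2e^2\Delta t\rceil,\quad m=\lceil e^{\sqrt{\ell t}}\rceil,\quad\delta=\frac{\sqrt{\ell t}}{2\Delta}.$$
Fix a maximal family of disjoint $m$-element vertex sets, each with all pairwise distances at most $r$. Call these sets *cells*. For a small constant $\gamma\in(0,1)$, the following hold together with probability at least $1-Ce^{-t/4}$.

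(a) The event $\mathcal A_t$ occurs, and $I_{2t}\subseteq B(v,\rho)$.

(b) Every self-avoiding path with $r'$ edges starting in $B(v,\rho)$ has weight greater than $\gamma t$.

(c) Every cell meeting $B(v,\rho)$ takes time greater than $\delta$ to go from $\lceil m/2\rceil$ infected vertices to $m$.

By (1), the second part of (a) fails with probability at most $(2e\Delta t/\rho)^\rho\le e^{-\rho}$. Property (b) fails with probability at most $2\Delta^\rho(e\Delta\gamma t/r')^{r'}$. Since $r'\ge\alpha t/3$, this is at most $e^{-t}$ for small $\gamma$.

For (c), stop when a given cell has $\lceil m/2\rceil$ infected vertices. By the Markov property, we may continue the process using independent rate-one Poisson clocks on directed edges. Each remaining vertex needs a ring on one of its at most $\Delta$ incoming edges. The probability that all of them get one within time $\delta$ is at most
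$$(1-e^{-\Delta\delta})^{\lfloor m/2\rfloor}\le\exp(-e^{\sqrt t/2}/3).$$
A union bound over at most $2\Delta^\rho$ cells gives failure probability at most $e^{-t}$.

Assume (a)–(c), and let $s=\tau_n\in[t,2t)$. The source has depth greater than $r$, so every vertex $w$ counted by $R_n$ has $B(w,r)\subseteq I_s$. If $w$ belongs to a cell, that cell is fully infected, and at least half of it was infected by time $s-\delta$. There are at most $2Z_{s-\delta}$ such $w$.

If $w$ belongs to no cell, follow its geodesic back for $r'$ edges, or until $v$ is reached. By (b), this ends at some $x\in I_{s-\gamma t}$. By maximality, $B(x,r')$ has fewer than $m$ vertices outside the cells. Therefore
$$R_n\le2Z_{\tau_n-\delta}+mZ_{\tau_n-\gamma t}.\tag{5}$$

*Step 2: Counting bad values.* For $A\ge1$ and $0<\lambda\le t$, we claim that
$$\sum\{1/n:\ \tau_n\in[t,2t),\ n\le AZ_{\tau_n-\lambda}\}\le\lceil t/\lambda\rceil\log A.\tag{6}$$
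Cover $[t,2t)$ by $\lceil t/\lambda\rceil$ consecutive intervals $[u,u+\lambda)$. If $z\ge1$ vertices are infected strictly before $u$, then every $n$ counted in that interval satisfies $z<n\le Az$. Such $n$ have total weight at most $\log A$, which proves (6).

By (5), a bad $n$ in the window satisfies $n\le4e^\ell Z_{\tau_n-\delta}$ or $n\le2me^\ell Z_{\tau_n-\gamma t}$. Thus, under (a)–(c),
$$\Phi[t,2t)\le\lceil t/\delta\rceil(\ell+\log4)+\lceil1/\gamma\rceil(\ell+\log(2m))\le C\sqrt{\ell t}.$$
By (3) and the Cauchy–Schwarz inequality, the failure of (a)–(c) adds at most $Cte^{-t/8}$ to the expectation. Also $E\Phi[0,t_1)\le1+\Delta t_1\le C\ell$ for $t_1=\max(\ell,t_0)$. Summing over dyadic windows gives
$$E\Phi[0,u)\le C\sqrt{\ell u}\qquad(u\ge\ell).\tag{7}$$

*Step 3: Diameter.* We have $1+\log N\le CD$, which settles the case $\ell>D$. Otherwise take $u=D/\alpha$. On $\mathcal A_u$ the whole graph is infected by time $u$, so (4) gives $E\Phi[u,\infty)\le CDe^{-u/4}\le C$. With (7), this gives the bound $C\sqrt{\ell D}$.

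*Step 4: Expansion.* The values $n>N/2$ have total weight at most $1$. For $n\le N/2$, let $V_j$ be the set of vertices of depth greater than $j$. It contains $V_{j+1}$ and all neighbors of $V_{j+1}$, so $|V_j|\ge(1+h/\Delta)|V_{j+1}|$. Hence, on $\mathcal A_t$ and for $\tau_n\ge t$,
$$R_n\le n(1+h/\Delta)^{-\lfloor\alpha t\rfloor}.$$
Take $u=C'\ell/h$ with $C'$ large. Since $h\le\Delta$, we have $u\ge\ell$, and the last bound is at most $e^{-\ell}n$ for all $t\ge u$.

For $t=2^iu$, the values $n\le N/2$ therefore contribute to $\Phi[t,2t)$ only on $\mathcal A_t^c$. By (3) and (4), their expected contribution is at most $Cte^{-t/8}$. So $E\Phi[u,\infty)\le C$, and (7) gives the bound $C\ell/\sqrt h$. □

### B. Proof of Lemma 2

In law, $X_0=\xi_2$ and $X_j=\xi_2+\min(X_{j-1},X'_{j-1})$, with independent terms. By induction, $X_j$ is stochastically nondecreasing in $j$. Since $EX_j\le2j+2$, Markov's inequality gives $\nu_j\le4(j+1)$. By (1),
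$$P(X_j\le(j+1)/3)\le2^j(e/6)^{2j+2}<1/2,$$
which gives the lower bound on $\nu_j$.

For $1\le i\le j$, the graph $Q_j$ contains $2^i$ edge-disjoint copies of $Q_{j-i}$, each joined to the terminals by $2i$ other edges. Using the fastest copy shows that
$$X_j\preceq\xi_{2i}+\min_{1\le l\le2^i}X_{j-i}^{(l)},\tag{8}$$
where $\preceq$ denotes stochastic order and all terms are independent. Hence
$$P(X_j>\nu_j+10i)\le2^{-2^i}+4^ie^{-5i}.$$
This bound also holds for $i>j$, since then $X_j\preceq\xi_{2i}$.

Suppose that $P(X_j<\nu_j-10i)\ge2^{1-i}$ for some $i\ge1$. Applying (8) to $X_{j+i}$ gives
$$P(X_{j+i}<\nu_j)\ge1-e^{-2}-4e^{-5}>1/2,$$
contradicting $\nu_{j+i}\ge\nu_j$. Both tails of $X_j-\nu_j$ thus decay exponentially, uniformly in $j$. □

### C. Proof of Theorem 2

A link of level $i$ has at most $C2^{i/4}$ vertices and diameter at most $Cb$. This gives the bounds on $N$ and $D$, and the degree bound is clear. We may assume that $\epsilon$ is below a small absolute constant, since otherwise the bound on $p_n(q)$ is trivial for large $C$.

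For type A, put $\mu_i=\nu_{\min(b,\lfloor i/4\rfloor)}$ and $s_i=1$. For type B, put $\mu_i=\min(b,i^2)$ and $s_i=\sqrt{\mu_i}$. Both sequences are nondecreasing, and
$$s_{4k}\le4s_k,\qquad ks_k/\mu_k\le C(1+\epsilon k).\tag{9}$$
The passage time $X$ of a link of level $i$ satisfies $Ee^{\theta|X-\mu_i|/s_i}\le C$. For type A this is Lemma 2. For type B it follows from $Ee^{x(\xi_j-j)}\le e^{jx^2}$ for $|x|\le1/2$. Write $t_j=\mu_1+\dots+\mu_j$.

Fix a node $u$ of level $k\ge k_0$, where $k_0$ is a large constant. Let $F_u$ consist of $u$ and everything below it, so that $|F_u|\le C2^k$. A node $z\notin F_u$ has *class* $(i,j)$ if it has level $i$ and its lowest common ancestor with $u$ has level $j$. There are at most $2^{j-i}$ nodes of this class.

For a large constant $A$, the following hold with probability at least $1-2^{-k}$.

(a) $T(u,y)\le t_*:=t_k+Aks_k$ for all $y\in F_u$.

(b) $T(u,z)\ge2t_j-t_k-t_i-Aks_k$ for all nodes $z$ of class $(i,j)$ with $j\le4k$.

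Indeed, at most $2^{4k+1}$ nodes are involved. The passage time to each is a sum of at most $8k$ independent link times, each of scale at most $4s_k$. It differs from the sum of their centers by more than $Aks_k/2$ with probability at most $C^{8k}e^{-\theta Ak/8}$.

It remains to consider vertices inside the links of $F_u$. For type B, such a vertex is reached before the lower terminal. For type A, it is within $k/2+2$ edges of the upper terminal. By (1), these edges take longer than $Ak/2$ with probability at most $2^{k/2+2}e^{-Ak/4}$. A union bound proves the claim.

Assume (a) and (b), and put $\lambda=2Aks_k/\mu_k$. Monotonicity of $\mu_i$ gives
$$2t_j-2t_k-t_i\ge\mu_k(2j-2k-i).$$
For $i\le k$, use $t_i\le i\mu_k$. For $i>k$, write the left side as $(t_j-t_k)+(t_j-t_i)-t_k$.

Thus a node of class $(i,j)$ with $j\le4k$ that is reached from $u$ by time $t_*$ satisfies $2j-i\le2k+\lambda$. By (9), $\lambda<2k$. So the ancestor of level $4k$, if it exists, is not reached, and neither is any node with $j>4k$. Every reached vertex lies in a link with a reached terminal. The number of reached vertices is therefore at most
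$$C2^k+C\sum_{i\ge0}\ \sum_{j\le k+(i+\lambda)/2}2^{j-i+i/4}\le C2^{k+\lambda/2}\le n_k:=C_12^{(1+C_1\epsilon)k},$$
where $C_1$ is a large absolute constant.

For $n\ge n_k$, property (a) and Lemma 1 now give $G_n^v=G_n^u$ for all $v\in F_u$. Hence any list $\mathcal L$ of size at most $q$ satisfies
$$\sum_{v\in F_u}P_v(v\in\mathcal L)\le q+2^{-k}|F_u|.$$
There are $2^{K-k}$ blocks $F_u$ of level $k$, and at most $C2^{K-3k/4}$ vertices lie outside them. Therefore
$$p_n(q)\le q2^{-k}+C2^{-3k/4}.$$

Choose the largest $k$ with $n_k\le n$. Then $k\le K$ and $2^k\ge c\,n^{1/(1+C_1\epsilon)}$. If $k\ge k_0$, this gives the stated bound. Otherwise $n$ is bounded and the bound is trivial. Finally, $p_n(q)\ge1/2$ forces $n/q\le Cn^{C\epsilon}$, which gives the bound on $\Lambda(G)$. □

### D. Proof of Lemma 3

Place one unit of mass on every vertex and move all the mass to $\Gamma$. Mass on the port tree of $x\in\Gamma$, or inside a short link starting at a port $(s,+)$ of $x$, moves directly to $x$. This puts a load of at most $CL$ on any edge.

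All other mass moves downward.

- A port of a long link passes its mass to the adjacent spine vertex.
- A nonterminal spine vertex passes its mass into its drain.
- Other vertices split their mass equally among their lower neighbors in the drain or hub, until it reaches $\Gamma$.

We show by induction from the top layer that each port of a long link holds at most $3L$. Given this for one layer, each drain below it receives at most $3L+1$. Each of the $r$ successive segments adds at most $L$, and each branching halves the load. So drain edges carry at most $5L$, and each inlet holds at most $2L+(2L+1)2^{1-r}\le3L$. The inlets of the top layer hold only one unit.

In a hub, each vertex above row $0$ has two lower neighbors. A vertex of an odd row has two upper neighbors, and a vertex of an even row below the top has one. Hence vertices hold at most $3L+1$ in odd rows and at most $3L$ in even rows. The bound $3L$ persists down the port trees, which completes the induction.

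Thus each edge carries at most $CL$, and each element of $\Gamma$ receives at most $CL$. In particular, $2^K\le N\le CL2^K\le2^{K+\kappa}$. Also, every $A\subseteq V$ satisfies
$$|A|\le CL\,(|\partial A|+|A\cap\Gamma|).$$

Each pair $(x,s)$ gives a route from $x$ to $xs$ through port trees and a short link, and each edge lies on at most $2d$ such routes. If $|A\cap\Gamma|\le|\Gamma|/2$, then (2) gives $h_0|A\cap\Gamma|\le2d|\partial A|$, so $|A|\le CL|\partial A|$. This applies to at least one of $A$ and $V\setminus A$, which proves the lemma. □

### E. Proof of Lemma 4

All constants below are absolute.

*Step 1: Tents.* For nodes $x,z$ of layers $i,j\le m$, write $x\approx_mz$ if they are joined by a *tent* of height $m$. This is a walk along long links that goes up from $x$ to layer $m$ and then down to $z$.

The nodes of layer $m$ reachable upward from $x$ are exactly those contained in $xW(r_i+\dots+r_{m-1})H_m$. Consequently,
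$$x\approx_mz\iff z\subseteq x\,W\Big(\sum_{l=i}^{m-1}r_l+\sum_{l=j}^{m-1}r_l\Big)H_m.\tag{10}$$
This gives two facts.

(F1) The relation $\approx_m$ is reflexive and symmetric on layers at most $m$, and it implies $\approx_{m+1}$ when $m<J$. It is preserved when either node is multiplied on the left by an element of $H_m$, or moved down a long link.

(F2) Let $2\le m<J$ and $x\approx_mz$. If $z'$ is reached from $z$ by at most $r$ short links followed by at most one long link, then $x\approx_{m+1}z'$.

For (F2), raising $m$ adds $2r$ to the radius in (10), and each short link uses one unit. A downward link adds as much as it uses. An upward link from layer $j$ uses $r_j$ and removes $r_j$. Short links occur only in layer $1$, where $r_1=0$, so the additional $2r$ always suffices.

*Step 2: Typical weights.* The *exits* of $v$ are the hub containing $v$, or the at most two hubs touching its link. Let $\mathcal P$ be the set of nodes reachable from an exit by fewer than $r$ short links followed by upward long links. Then $|\mathcal P|\le2J(d+1)^{Jr}\le e^{C\kappa}$.

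For a long link $e$ of layer $j$, put $a_e=a_j$, and let $X_e$ be the passage time through its spine. For a hub $z$, let $Y_z$ be the largest passage time between two of its vertices, using only its own edges. These variables are independent. Lemma 2 and the bounds on the size and diameter of hubs give, for large $r$,
$$Ee^{\theta|X_e-a_e|}\le C^{48MJ}e^{\theta\nu_{\kappa/8}}\le e^{C\kappa},\qquad Ee^{\theta Y_z}\le e^{C\kappa}.$$

A *monotone walk* follows long links only upward or only downward. Its *error* is the sum of $|X_e-a_e|$ over its links and of $Y_z$ over its hubs. Call the weights *good for $v$* if the following hold.

(G1) Every self-avoiding path with at least $400a$ edges has weight at least $20a$. Every self-avoiding path with at most $a$ edges has weight at most $6a$.

(G2) For each integer $1\le\beta\le2J$, every monotone walk with at most $\beta$ links, and with an end within $\beta+1$ long links of $\mathcal P$, has error at most $\beta M\kappa/4$.

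There are at most $4N3^{l-1}$ self-avoiding paths with $l$ edges. By (1), condition (G1) therefore fails with probability at most $4N2^{-a}$. For each $\beta$, condition (G2) concerns at most $e^{C\kappa\beta}$ walks. Each violates it with probability at most $e^{C\kappa\beta-\theta\beta M\kappa/4}$. Since $M$ is large, the weights are good with probability at least $1-2^{-cM\kappa}$.

Assume they are good. Any two nodes are within $2J$ long links, so (G2) with $\beta=2J$ bounds the error of every monotone walk by $a/2$. Hence, if $x\approx_mz$ and these nodes have layers $i,j$, then
$$T(x',z')\le2A_m-A_i-A_j+a\tag{11}$$
for all vertices $x'$ of the hub $x$ and $z'$ of the hub $z$.

Also $X_e\le3a$. A crossing of $e$ between its two hubs either stays in the spine or traverses a drain from end to end. The latter uses $400a$ edges, so by (G1) every crossing has weight at least $X_e$.

*Step 3: The shape of geodesics.* The *itinerary* of a self-avoiding path lists its complete link crossings as short, up or down steps. Excursions into a long link that return to the same hub are not listed.

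**Lemma 5.** *If the weights are good for $v$, then every geodesic from $v$ has an itinerary of the following form: fewer than $r$ short steps, then up steps, then down steps, then fewer than $r$ short steps. Any part may be empty.*

*Proof.* A stretch containing $r$ consecutive short steps has at least $rL=400a$ edges, and so has weight at least $20a$. Its end nodes are related by $\approx_3$, by (F2). By (11), its endpoints have passage time at most $2A_3+a\le9a$. No geodesic contains such a stretch.

Suppose that an up step occurs after a down step, and consider the first such up step. Since short steps occur only in layer $1$, the geodesic first reaches a node $x\in\mathcal P$ of some layer $i\ge2$. It then takes $\beta\ge1$ down steps, fewer than $r$ short steps, and the up step in question. It arrives at a node $z$ of layer $i-\beta+1$. The sum of $a_e$ over the long links from $x$ to $z$ is
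$$A_i-A_{i-\beta}+a_{i-\beta}.$$

If $i<J$, then $x\approx_{i+1}z$ by (F1) and (F2). The resulting tent has one up step and $\beta$ down steps, and its sum of $a_e$ is smaller by
$$2(a_{i-\beta}-a_i)=2\beta M\kappa.$$
If $i=J$, then $x$ is the only node of its layer, and $\beta-1$ down steps lead to $z$. This saves $2a_{J-\beta}\ge2\beta M\kappa$.

In both cases $z$ is within $\beta+1$ long links of $\mathcal P$. The long links of each route form at most two monotone walks, all covered by (G2). Their errors total at most $\beta M\kappa$. The replacement route is therefore strictly faster, a contradiction. □

*Step 4: The coupling.* We may assume $\sigma v\ne v$, so the exits of $v$ have layers at most $k$. Fix an exit $x$, of layer $i$. For $m\ge k$, let $U_m$ consist of the hubs $z$ with $x\approx_mz$ and all links touching them. By (F1), $\sigma U_m=U_m$, and $U_m$ is unchanged when $x$ is replaced by $\sigma x$.

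Define new weights by
$$\omega'(\sigma e)=\omega(e)\quad\text{for edges }e\text{ of }U_{k+3},\qquad\omega'(e)=\omega(e)\quad\text{for all other edges}.$$
They have the same law as $\omega$. Assume that $\omega$ is good for $v$ and that $\omega'$ is good for $\sigma v$. After decreasing $c$, this has probability at least $1-2^{-cM\kappa}$. We claim that
$$T_{\omega'}(\sigma v,y)=T_\omega(v,y)\qquad\text{for all }y\notin U_{k+5}.\tag{12}$$

Let $\pi$ be the $\omega$-geodesic from $v$ to $y$. Every hub $z$ visited before $\pi$ first enters a hub of layer $k+1$ satisfies $x\approx_{k+3}z$. Indeed, by Lemma 5, the up and down steps taken so far join two nodes related by $\approx_k$. We then apply (F2) at most three times: for the two runs of short steps, and for the link between $x$ and the exit actually used.

Since $y\notin U_{k+3}$, the path does enter a hub of layer $k+1$. Split it into $\pi_1$ and $\pi_2$ at its first vertex $u$ there. Then $\pi_1\subseteq U_{k+3}$ and $\sigma u=u$.

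Suppose that $\pi_2$ uses an edge of $U_{k+3}$ that is not fixed by $\sigma$. This edge lies in a hub of layer at most $k$, or in a link between such hubs. Let $z$ be that hub, or the hub from which $\pi_2$ entered that link. By (F2), $x\approx_{k+4}z$. The path has already begun to descend, so only down steps and fewer than $r$ short steps remain. By (F1) and (F2), its last hub lies in $U_{k+5}$ together with all links touching it. Hence $y\in U_{k+5}$, a contradiction.

It follows that $\omega'(\pi_2)=\omega(\pi_2)$, while $\omega'(\sigma\pi_1)=\omega(\pi_1)$. Following $\sigma\pi_1$ and then $\pi_2$ proves "$\le$" in (12). The same argument with $\sigma^{-1}$, exchanging $\omega$ and $\omega'$, proves "$\ge$".

By (11), (G1) and the distance bound for links, both rumors infect all of $U_{k+5}$ by time
$$t_*=2A_{k+5}-A_i+Ca.$$
By (12), the two infected sets therefore agree at all times $t\ge t_*$.

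*Step 5: The size at time $t_*$.* Consider a hub $z$ of layer $j$ that is reached by time $t_*$. Let the geodesic to its first infected vertex use the exit $x'$ and have highest layer $m$. The layer of $x'$ is at most $i+1$. By Lemma 5 and Step 2, this geodesic has weight at least $2A_m-A_j-A_i-3a$. Thus
$$2A_m-A_j\le2A_{k+5}+Ca.$$

Put $p=m-j$. Since every $a_l$ lies in $[a,2a]$, the quantity $2A_{j+p}-A_j$ is nondecreasing in $j$. It is therefore at least $2A_{p+1}$, and so $p\le k+C$.

The itinerary has at most $2(J-1)$ long steps and fewer than $2r$ short steps, so $z\subseteq x'W(2\kappa)H_m$. For fixed $x',m,j$, this leaves at most $(d+1)^{2\kappa}2^{p\kappa}$ choices of $z$. There are at most $2J^2$ choices of $x',m,j$.

Every infected vertex lies in one of these hubs, in a link touching one, or in the link of $v$. Hence $|I_{t_*}|<2^{(k+C_2)\kappa}$ for a suitable absolute $C_2$. For $n\ge2^{(k+C_2)\kappa}$ we have $\tau_n>t_*$, and the two pairs $(G_n,\tau_n)$ agree. □

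### F. Proof of Theorem 3

The expansion bound is Lemma 3. Given $n\le N$, put $k=\lfloor\kappa^{-1}\log_2n\rfloor-C_2$. Since $N\le2^{K+\kappa}$ and $C_2\ge6$, we have $k\le J-5$. If $k<2$, then $n\le2^{(C_2+2)\kappa}\le N^{C/J}$ and the bound is trivial. So assume $k\ge2$.

Let $\mathcal L$ be a list of size at most $q$ computed from $(G_n,\tau_n)$. For an orbit $O$ of $H_k$ on $V$, choose $v_0\in O$. Lemma 4 gives
$$\sum_{v\in O}P_v(v\in\mathcal L)\le\sum_{v\in O}P_{v_0}(v\in\mathcal L)+|O|2^{-cM\kappa}\le q+|O|2^{-cM\kappa}.$$

The group $H_k$ has at most $2^{K-k\kappa}$ orbits on the nodes of each layer. A hub and its links have at most $2^{C\kappa}$ vertices, so there are at most $2^{K-k\kappa+C\kappa}$ orbits on $V$. Summing over the orbits and dividing by $N\ge2^K$ yields
$$P(v^\star\in\mathcal L)\le q\,2^{(C-k)\kappa}+2^{-cM\kappa}\le2^{C'\kappa}\frac qn+2^{-cM\kappa}.$$
Since $N^{1/(2J)}\le2^\kappa\le N^{1/J}$, this is the stated bound. For several independent rumors, apply the coupling of Lemma 4 to each and take a union bound. □
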